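\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Two-Stage Submodular Maximization Without Monotonicity: Near-Optimal Guarantees and an Exact Threshold for Pairwise Diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-stage submodular maximization reduces a large collection of items to a short list, from which each of many tasks then makes its own selection. Utilities that penalize redundancy are not monotone. For such utilities, the best published approximation ratio that we know of is $1/(2e)\approx0.184$, under cardinality constraints. We give a polynomial-time algorithm with ratio $0.3649$ for all non-negative submodular utilities and all matroid constraints, and ratio $0.39$ under cardinality constraints. We prove that any constant ratio above $(e-1)/(2e-1)\approx0.3873$ is NP-hard to attain under a matroid. For sums of a monotone submodular function and a pairwise diversity term, our algorithm matches this bound, so $(e-1)/(2e-1)$ is the exact approximation threshold of that class. The guarantees also hold online, with regret of order $\sqrt N$ over $N$ tasks. For arbitrary non-monotone utilities under matroids, a gap of less than $0.023$ remains.
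\end{abstract}

\section{Introduction}

Many learning systems solve a large number of subset selection problems over one collection of items. A news service, for example, builds a different digest for each reader out of the same archive. Searching the archive for every request is expensive, so the service first learns a short list of articles and then assembles each digest from that list. The list must be chosen for all readers together, because an article that is the first choice of none may still be useful to many.

A good digest is both relevant and free of repetition. Given similarities $s_{uv}\ge0$ on the collection $V$, a standard utility for a set $A\subseteq V$ is
\begin{equation}\label{eq:example}
\sum_{u\in A}\sum_{v\in V}s_{uv}-\lambda\sum_{u\in A}\sum_{v\in A}s_{uv},\qquad 0\le\lambda\le1,
\end{equation}
possibly added to a coverage term; see \citet{lin10} for objectives of this kind. This function is non-negative and submodular. It is not monotone, since adding an article that repeats the others can lower its value.

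Formally, task $i\in[m]$ has a non-negative submodular utility $f_i$ and a matroid $\mathcal M_i=(V,\mathcal I_i)$ of feasible selections. For a list size $\ell\ge1$, the \emph{two-stage} problem is
\begin{equation}\label{eq:problem}
\OPT=\max_{S\subseteq V,\ |S|\le\ell}\ \sum_{i=1}^m g_i(S),\qquad
g_i(S)=\max_{A\subseteq S,\ A\in\mathcal I_i}f_i(A).
\end{equation}
An algorithm must return the list $S$ and a feasible selection $A_i\subseteq S$ for every task. The functions $g_i$ need not be submodular, and they are hard to evaluate in general, so algorithms for a single task do not apply directly. We ask how well \eqref{eq:problem} can be approximated in polynomial time when the utilities are not monotone, and whether the answer changes when the tasks arrive one at a time.

\subsection{Related Work}

\citet{balkanski16} introduced the problem for monotone utilities and cardinality constraints. The Replacement Greedy algorithm of \citet{stan17} has ratio $(1-e^{-2})/2\approx0.432$ for monotone utilities and matroids. Streaming and distributed versions are studied by \citet{mitrovic18}, and dictionary selection by \citet{fujii18}. \citet{nikolaou25} introduce the online problem and obtain the ratio $(1-1/e)^2$ under matroids for weighted threshold potentials, a class of monotone functions. \citet{tang23} removes monotonicity and proves the ratio $1/(2e)$ under cardinality constraints. We know of no earlier online guarantee for the non-monotone problem, and of no hardness beyond that of a single task.

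For a single non-monotone task, \citet{bf24} obtain the ratio $0.401$ over down-closed polytopes, and a recent preprint of \citet{aggarwal26} reports $2\sqrt3-3\approx0.464$. Polynomially many value queries cannot give a ratio above $0.478$, even under a cardinality constraint \citep{gharan11,qi22}. \citet{feldman26} lower this bound to $8/17$. One can apply a single-task algorithm of ratio $\beta$ to a relaxation of \eqref{eq:problem} and round with the contention resolution scheme of \citet{cvz14}. Under matroids this gives essentially $(1-1/e)\beta$, which is below $0.30$ even for $\beta=8/17$.

Our proofs borrow several ideas. The hybrid argument in Lemma~\ref{lem:certificate} is that of double greedy \citep{bfns15}, and unequal weights on its two solutions are used by \citet{bf24}. We sort the items by their fractional values and let one of the weights grow along that order. The passage from a linear upper bound to a regret bound follows \citet{pedramfar24}. Our matroid rounding combines swap rounding \citep{cvz10} with the Poisson swaps and scaled multilinear potential of \citet{ganz26}; see also \citet{bfls26} and \citet{kulik26}. Rounding the directed cut relaxation by a fixed function of each coordinate goes back to \citet{trevisan98}. The hardness proof combines a covering reduction in the style of \citet{feige98} with a directed cut gadget related to those of \citet{gharan11}.

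Our contributions are the following: i) we nearly double the guarantee for non-monotone utilities and extend it to matroids and to online tasks; ii) we prove a hardness bound within $0.023$ of that guarantee; and iii) we determine the exact threshold for a class of utilities that contains \eqref{eq:example}.

Section~2 describes the algorithms and Section~3 states the results. Section~4 compares the constants, and Section~5 lists what remains open. All proofs are in the Appendix.

\section{Methodology}

\subsection{The model and notation}

Let $n=|V|$. Utilities are given by value oracles and matroids by independence oracles. Arithmetic has unit cost. We write $A+v$ for $A\cup\{v\}$, $A-v$ for $A\setminus\{v\}$, and $\one_A$ for the indicator vector of $A$. Inequalities between vectors, and scalar functions of vectors, are taken coordinatewise.

For $z\in[0,1]^V$, the random set $R(z)$ contains each $v$ independently with probability $z_v$. The multilinear extension of $f$ is $F(z)=\EE f(R(z))$. The polytope $P(\mathcal M)$ is the convex hull of the indicator vectors of the independent sets. Fractional lists and fractional selections range over
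\[
\mathcal K=\Big\{x\in[0,1]^V:\sum_v x_v\le\ell\Big\},\qquad
P_x=\{y\in P(\mathcal M):y\le x\}.
\]

In the \emph{online} problem, a sequence of $N$ tasks with $0\le f_t\le1$ is fixed in advance. In round $t$ the learner chooses a list $S_t$ of at most $\ell$ items. It then sees $(f_t,\mathcal M_t)$ and chooses an independent set $A_t\subseteq S_t$.

\subsection{Learning the list}

A random list will not contain all the items that a task wants. We account for this by allowing the task to use only a fraction $b\in(0,1]$ of its fractional selection. A \emph{certificate} with constant $C$ assigns to each $y\in[0,1]^V$ a point $0\le z(y)\le by$ and a random vector $\hat G(y)$ such that
\begin{equation}\label{eq:certificate}
f(O)\le C\,F(z(y))+\ip{\EE\hat G(y)}{\one_O-y}\qquad\text{for all }O\subseteq V.
\end{equation}
Gradient ascent will make the last term small on average.

For a general utility we use the following certificate. Number the items so that $y_1\le\dots\le y_n$, let $\bar y_j=\min(y_j,1/2)$, and set
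\begin{equation}\label{eq:z}
\mu_j=b\,\bar y_j(1-\bar y_j),\qquad z_j=\frac{y_j+\mu_j}{1+1/b+\mu_j}.
\end{equation}
Draw $R=R(z)$, and let $X_j=R\cap[j]$ and $Y_j=X_j\cup\{j+1,\dots,n\}$. Then set
\begin{equation}\label{eq:G}
\hat G_j=(1-z_j)\big[f(X_{j-1}+j)-f(X_{j-1})\big]-z_j\big[f(Y_{j-1}-j)-f(Y_{j-1})\big].
\end{equation}
Section~\ref{app:pairwise} gives a better certificate for pairwise diversity terms.

Algorithm~\ref{alg:main} has two loops. The inner loop finds a fractional selection for the current task. It also yields prices $u_t$, which measure how much the task would gain from a larger share of each item. The outer loop moves the fractional list along these prices. Here $\Pi$ denotes Euclidean projection.

\begin{algorithm}[t]
\caption{Two-stage selection from certificates}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $x_1=0$ and $\eta=1/(2\sqrt N)$
\FOR{$t=1$ to $N$}
\STATE Draw $S_t$ from $x_t$ (Section~\ref{sec:round}), then receive $(f_t,\mathcal M_t)$
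\STATE Set $y^1=0$
\FOR{$r=1$ to $N$}
\STATE Draw $\hat G^r=\hat G(y^r)$ and set $y^{r+1}=\Pi_{P_{x_t}}(y^r+\eta\hat G^r)$
\ENDFOR
\STATE Pick $r\in[N]$ uniformly and round $z_t=z(y^r)$ to $A_t\subseteq S_t$ (Section~\ref{sec:round})
\STATE Set $\bar G=N^{-1}\sum_{r}\hat G^r$
\STATE Find $u_t\in[0,2]^V$ minimizing $\ip{u}{x_t}+\max_{y\in P(\mathcal M_t)}\ip{\bar G-u}{y}$
\STATE Set $x_{t+1}=\Pi_{\mathcal K}(x_t+\eta u_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\medskip\noindent{\bf Remark:} Three subroutines take polynomial time by standard methods \citep{cunningham84,gls88}: the projections, step~10, and the decomposition of a point of $P(\mathcal M)$ into independent sets. We treat them as exact.

\subsection{Selection for each task}\label{sec:round}

Each of the following procedures draws a list $S$ from $x\in\mathcal K$ without seeing the task. It then turns a point $z$ into a feasible set $A\subseteq S$.

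\emph{General matroids.} Fix $\tau\in(0,1)$ and let $b=1-e^{-\tau}$. Give each item $v$ an independent Poisson clock of rate $x_v$. Let $\sigma$ be the minimum of $\tau$ and the time of the $\ell$-th ring. The list $S$ consists of the items that ring by time $\sigma$.

Suppose the task supplies $z$ with $z/b\in P_x$. Add a set $Q_0$ of $\operatorname{rank}(\mathcal M)$ dummy items, which $f$ ignores. The subsets of $V\cup Q_0$ of size $|Q_0|$ that meet $V$ in an independent set are the bases of a matroid. Write $z/b=\sum_Bp_B\one_{B\cap V}$, where $p$ is a distribution on these bases.

Each pair $(B,v)$ with $v\in B$ receives a Poisson clock of rate $p_B$. For a dummy $v$ this is a new clock. For $v\in V$, each ring of $v$ is assigned to $(B,v)$ with probability $p_B/x_v$. These probabilities sum to at most one because $z/b\le x$.

Start from the base $Q=Q_0$. When $(B,v)$ rings, replace $Q$ by $Q-\pi_{Q,B}(v)+v$, where $\pi_{Q,B}$ is the exchange bijection of Lemma~\ref{lem:exchange}. At time $\sigma$, form $A$ by keeping each item of $Q\cap V$ independently with probability $e^{\sigma-\tau}$.

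\emph{At most $k$ items per task.} Let $b=q_k:=1-e^{-k}k^k/k!$. Make $\ell$ independent draws, each equal to $v$ with probability $x_v/\ell$ and blank otherwise. The list $S$ consists of the items drawn.

Suppose the task supplies $z=1-e^{-by'}$ with $y'\in P_x$. Accept each draw of $v$ independently with probability $y'_v/x_v$. Starting from $A=\emptyset$, scan the first $k$ accepted draws and add an item whenever it increases $f$.

\section{Theory}

We call a ratio $\alpha$ \emph{attainable} if, for every fixed $\varepsilon>0$, there are randomized polynomial-time offline and online algorithms that satisfy, respectively,
\begin{align}
\EE\sum_{i=1}^m f_i(A_i)&\ge(\alpha-\varepsilon)\OPT,\label{eq:offline}\\
\EE\sum_{t=1}^N f_t(A_t)&\ge(\alpha-\varepsilon)\max_{|S|\le\ell}\sum_{t=1}^Ng_t(S)-2n\sqrt N.\label{eq:online}
\end{align}
The degree of the polynomial may depend on $\varepsilon$. Throughout, $q=q_1=1-1/e$.

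\subsection{Assumptions}

\begin{description}
\item[A1:] Every utility is non-negative and submodular, and every constraint is a matroid. The matroids may differ between tasks.
\item[A2:] Every constraint is $|A|\le k$, for a given $k\ge1$.
\item[A3:] Every utility has the form
\[
f(A)=h(A)+\sum_{v\notin A}a_v+\sum_{u\in A,\ v\notin A}w_{uv}.
\]
Here $h$ is a non-negative monotone submodular function given by a value oracle, and the weights $a_v,w_{uv}\ge0$ are given explicitly.
\end{description}

Condition {\bf A1} is always in force. Condition {\bf A2} is the setting of \citet{tang23}. Condition {\bf A3} covers \eqref{eq:example}: take $w_{uv}=\lambda s_{uv}$ and put the remaining additive part into $h$. More generally, it covers the sum of any such $h$ and any non-negative submodular polynomial of degree two. Such a polynomial equals its minimum plus the cut function of the residual network of a maximum flow; see \citet{boros02}.

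\subsection{Approximation guarantees}

Our first result needs no structure beyond {\bf A1}.

\begin{theorem}\label{thm:general}
Under {\bf A1}, the ratio
\[
\frac{4q}{(2+q)^2}=\frac{4e(e-1)}{(3e-1)^2}>0.3649
\]
is attainable.
\end{theorem}

Under a cardinality constraint, a task has to discard fewer of the sampled items, and the ratio improves.

\begin{theorem}\label{thm:cardinality}
Under {\bf A1} and {\bf A2}, the ratio $4q_k/(2+q_k)^2$ is attainable.
\end{theorem}

\noindent{\bf Remarks:} This ratio increases with $k$, exceeds $0.39$ for $k\ge2$, and tends to $4/9$. For $k=1$ each $g_i$ is monotone and submodular, so ordinary greedy selection gives $1-1/e$ offline. Hence $1/(2e)$ can be replaced by $0.39$ for every $k$. For large $k$, contention resolution loses little, and the single-task algorithm of \citet{aggarwal26} would give a better offline constant than $4/9$. We claim no improvement for a single task.

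\subsection{The exact threshold}

The next two theorems match each other.

\begin{theorem}\label{thm:pairwise}
Under {\bf A1} and {\bf A3}, the ratio $q/(1+q)=(e-1)/(2e-1)$ is attainable.
\end{theorem}

\begin{theorem}\label{thm:hard}
For every $\varepsilon>0$, it is NP-hard to approximate $\OPT$ within the ratio $(e-1)/(2e-1)+\varepsilon$. This holds under {\bf A3} with additive $h$, even if all tasks share one partition matroid whose rank depends only on $\varepsilon$.
\end{theorem}

\noindent{\bf Remarks:} In Theorem~\ref{thm:hard} the rank is bounded, so every $g_i(S)$ can be computed by enumeration. The difficulty lies entirely in choosing the list. The bound is below both $0.401$ and $0.432$. Unless $\mathrm{NP}=\mathrm{RP}$, the non-monotone two-stage problem is therefore strictly harder to approximate than either its single-task case or its monotone case. The reduction at the end of Section~\ref{app:general} turns any online algorithm satisfying \eqref{eq:online} into an offline one. Thus the threshold under {\bf A3} is also exact online, unless $\mathrm{NP}=\mathrm{RP}$.

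\section{Numerical comparison}

Table~\ref{tab:values} evaluates the formulas above. Its entries are worst-case guarantees; we ran no experiments.

\begin{table}[h]
\centering
\caption{Offline ratios for non-monotone utilities.}\label{tab:values}
\begin{tabular}{llccc}
\hline\hline
Utilities & Constraint & \citet{tang23} & This paper & NP-hard above\\
\hline
{\bf A3} & matroid & -- & $0.387\ldots$ & $0.387\ldots$\\
general & matroid & -- & $0.364\ldots$ & $0.387\ldots$\\
general & $k=2$ & $0.183\ldots$ & $0.391\ldots$ & --\\
general & $k=3$ & $0.183\ldots$ & $0.402\ldots$ & --\\
general & $k=10$ & $0.183\ldots$ & $0.423\ldots$ & --\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}

Under matroid constraints, the two-stage problem for monotone utilities with pairwise diversity terms has approximation threshold $(e-1)/(2e-1)$, both offline and online. We have not determined the exact threshold for arbitrary non-negative submodular utilities. It lies between $0.3649$ and $0.3874$. The exact threshold for each fixed cardinality bound $k\ge2$ also remains open.

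\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

The proof has three parts: i) equations \eqref{eq:z} and \eqref{eq:G} define a certificate; ii) rounding preserves almost all of $F(z)$; and iii) the two loops of Algorithm~\ref{alg:main} control the linear term in \eqref{eq:certificate}.

\begin{lemma}\label{lem:certificate}
Let $f$ be non-negative and submodular, and let $b\in(0,1]$. Then \eqref{eq:z} and \eqref{eq:G} satisfy \eqref{eq:certificate} with
\[
C=1+\frac1b+\frac b4=\frac{(2+b)^2}{4b}.
\]
Moreover $z(y)\le1-e^{-by}\le by$, and $\|\hat G\|_\infty\le1$ if $f\le1$.
\end{lemma}

\begin{proof}
Put $\lambda=1/b$ and
\[
\alpha_j=\EE[f(X_{j-1}+j)-f(X_{j-1})],\qquad
\beta_j=\EE[f(Y_{j-1}-j)-f(Y_{j-1})].
\]
Then $G_j:=\EE\hat G_j=(1-z_j)\alpha_j-z_j\beta_j$. The event $j\in R$ is independent of $X_{j-1}$, so
\begin{equation}\label{eq:increments}
\EE[f(X_j)-f(X_{j-1})]=z_j\alpha_j,\qquad
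\EE[f(Y_j)-f(Y_{j-1})]=(1-z_j)\beta_j.
\end{equation}

Fix $O$. Let $o_j=\one\{j\in O\}$ and $O_j=X_j\cup(O\setminus[j])$, so that $O_0=O$ and $O_n=X_n=Y_n=R$. Set $\Delta_j=\EE[f(O_{j-1}+j)-f(O_{j-1}-j)]$. Since $X_{j-1}\subseteq O_{j-1}-j\subseteq Y_{j-1}-j$, submodularity gives $-\beta_j\le\Delta_j\le\alpha_j$. In particular, $\alpha_j+\beta_j\ge0$. Using independence again,
\begin{align}
\EE[f(O_{j-1})-f(O_j)]&=(o_j-z_j)\Delta_j\notag\\
&\le o_j(1-z_j)\alpha_j+(1-o_j)z_j\beta_j\notag\\
&=y_j(1-z_j)\alpha_j+(1-y_j)z_j\beta_j+(o_j-y_j)G_j.\label{eq:hybrid}
\end{align}
Substituting \eqref{eq:z} gives
\[
\lambda z_j-y_j(1-z_j)=\mu_j(1-z_j)-(1-y_j)z_j=\frac{\lambda\mu_j-y_j(1-y_j)}{1+\lambda+\mu_j}.
\]
This common value is non-negative, because $\lambda\mu_j=\bar y_j(1-\bar y_j)\ge y_j(1-y_j)$. Multiplying it by $\alpha_j+\beta_j\ge0$, we obtain
\[
y_j(1-z_j)\alpha_j+(1-y_j)z_j\beta_j\le\lambda z_j\alpha_j+\mu_j(1-z_j)\beta_j.
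\]
Insert this in \eqref{eq:hybrid}, sum over $j$, and use \eqref{eq:increments}:
\[
f(O)-F(z)\le\lambda\big(F(z)-f(\emptyset)\big)+\sum_j\mu_j\EE[f(Y_j)-f(Y_{j-1})]+\ip{G}{\one_O-y}.
\]
The sorting ensures that $0=:\mu_0\le\mu_1\le\dots\le\mu_n\le b/4$. By summation by parts and $f\ge0$, the middle sum equals
\[
\mu_nF(z)-\sum_j(\mu_j-\mu_{j-1})\EE f(Y_{j-1})\le\frac b4F(z).
\]
This proves \eqref{eq:certificate}.

For $y_j\le1/2$, formula \eqref{eq:z} simplifies to $z_j=by_j/(1+by_j)\le1-e^{-by_j}$. On $[1/2,1]$ it is affine in $y_j$, and its value at $1$ is $1-(1+b/2)^{-2}\le1-e^{-b}$. Concavity of $1-e^{-by_j}$ extends the inequality to that interval. Finally, if $f\le1$, then $\hat G_j$ is a convex combination of two numbers in $[-1,1]$.
\end{proof}

\begin{lemma}\label{lem:round}
If $z/b\in P_x$, the rounding for general matroids returns an independent set $A\subseteq S$ with $|S|\le\ell$. For every non-negative submodular $f$,
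\[
\EE f(A)\ge\Big(1-\frac{e}{(1-\tau)^2\ell}\Big)F(z).
\]
\end{lemma}

\begin{proof}
The current set $Q_s$ is a base at every time $s$, and an item of $V$ enters it only when that item rings. This gives feasibility.

Extend $F$ so that it ignores the dummy coordinates. Let $y'=\sum_Bp_B\one_B$ and $\theta_s=e^{s-\tau}$. For $s\in[0,\tau]$ and a base $Q$, define
\[
\Psi(s,Q)=F(\xi),\qquad \xi=\theta_s\one_Q+(1-\theta_s)y'.
\]
Then $\Psi(0,Q_0)=F(z)$, and
\begin{equation}\label{eq:drift}
\partial_s\Psi(s,Q)=\theta_s\ip{\nabla F(\xi)}{\one_Q-y'}.
\end{equation}
Suppose $(B,v)$ rings, and let $a=\pi_{Q,B}(v)$. If $a\ne v$, then by Lemma~\ref{lem:multilinear} the value of $\Psi$ changes by
\[
\theta_s\big(\partial_vF(\xi)-\partial_aF(\xi)\big)-\theta_s^2\,\partial_v\partial_aF(\xi)
\ge\theta_s\big(\partial_vF(\xi)-\partial_aF(\xi)\big).
\]
If $a=v$, both the change and this lower bound are zero. Each $\pi_{Q,B}$ is a bijection from $B$ to $Q$. Summing over all pairs with their rates, the expected rate of change due to jumps is at least
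\[
\theta_s\sum_Bp_B\ip{\nabla F(\xi)}{\one_B-\one_Q}=\theta_s\ip{\nabla F(\xi)}{y'-\one_Q}.
\]
This cancels \eqref{eq:drift}. By Dynkin's formula, $\Psi(s,Q_s)$ is a bounded submartingale for the filtration of all clocks and assignments. Optional stopping gives $F(z)\le\EE\Psi(\sigma,Q_\sigma)$.

The final thinning gives $\EE f(A)=\EE F(\theta_\sigma\one_{Q_\sigma})$. If $\sigma=\tau$, then $\Psi(\sigma,Q_\sigma)=F(\theta_\sigma\one_{Q_\sigma})$. Otherwise put $c=1-\theta_\sigma\in[0,b]$. Lemma~\ref{lem:multilinear} and $F(0)\ge0$ give
\[
\Psi(\sigma,Q_\sigma)\le F(\theta_\sigma\one_{Q_\sigma})+F(cy').
\]
The function $c\mapsto F(cy')$ is concave and non-negative on $[0,1]$. Hence
\[
F(z)=F(by')\ge\frac{1-b}{1-c}F(cy')\ge e^{-1}F(cy').
\]
It follows that $F(z)\le\EE f(A)+e\,\PP[\sigma<\tau]\,F(z)$. By Chebyshev's inequality,
\[
\PP[\sigma<\tau]\le\PP[\Poi(\tau\ell)\ge\ell]\le\frac1{(1-\tau)^2\ell}.\qedhere
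\]
\end{proof}

\begin{lemma}\label{lem:loops}
Suppose Algorithm~\ref{alg:main} uses certificates with constant $C$ and $\|\hat G\|_\infty\le2$. Then $z_t/b\in P_{x_t}$, and every fixed $S^*$ with $|S^*|\le\ell$ satisfies
\[
\sum_{t=1}^Ng_t(S^*)\le C\sum_{t=1}^N\EE F_t(z_t)+4n\sqrt N.
\]
\end{lemma}

\begin{proof}
The first claim holds because $P_{x_t}$ is down-closed. For the second, fix $t$ and condition on $x_t$. Let $\omega=\max_{y\in P_{x_t}}\ip{\bar G}{y}$. By linear programming duality,
\[
\omega=\min_{u\ge0}\Big\{\ip{u}{x_t}+\max_{y\in P(\mathcal M_t)}\ip{\bar G-u}{y}\Big\}.
\]
Since $\bar G\le2$ and $P(\mathcal M_t)$ is down-closed, replacing $u$ by $\min(u,2)$ does not increase the expression in braces. So $u_t$ attains this minimum.

Let $O\subseteq S^*$ attain $g_t(S^*)$. Because $u_t\ge0$ and $O$ is independent,
\[
\ip{\bar G}{\one_O}\le\ip{u_t}{\one_{S^*}}+\max_{y\in P(\mathcal M_t)}\ip{\bar G-u_t}{y}
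=\omega+\ip{u_t}{\one_{S^*}-x_t}.
\]
Lemma~\ref{lem:regret}, applied to the inner loop, gives $N^{-1}\sum_r\ip{\hat G^r}{y^r}\ge\omega-2n/\sqrt N$. Each $\hat G^r$ is drawn afresh given $y^r$. Averaging \eqref{eq:certificate} over $y^1,\dots,y^N$ and taking expectations therefore yields
\[
g_t(S^*)\le C\,\EE F_t(z_t)+\EE\ip{u_t}{\one_{S^*}-x_t}+2n/\sqrt N.
\]
Sum over $t$ and apply Lemma~\ref{lem:regret} to the outer loop.
\end{proof}

\emph{The online guarantee.} Let $\varepsilon<1$ and $\delta=\varepsilon/2$. Suppose first that $\ell\ge3/\delta^3$. Run Algorithm~\ref{alg:main} with $\tau=1-\delta$, so that $q-\delta\le b\le q$. Given $x_t$, the point $z_t$ is independent of the clocks of round $t$. Lemma~\ref{lem:round} therefore gives $\EE f_t(A_t)\ge(1-\delta)\EE F_t(z_t)$. By Lemmas~\ref{lem:certificate} and~\ref{lem:loops}, and because $C\ge2$,
\[
\EE\sum_tf_t(A_t)\ge\frac{1-\delta}{C}\sum_tg_t(S^*)-2n\sqrt N.
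\]
The function $1/C=4b/(2+b)^2$ is $1$-Lipschitz on $[0,1]$. The coefficient is thus at least $4q/(2+q)^2-\varepsilon$, which proves \eqref{eq:online}.

If $\ell<3/\delta^3$, there are polynomially many lists, and each $g_t(S)$ can be computed by enumeration. Run exponential weights over the lists and choose $A_t$ optimally. By Lemma~\ref{lem:regret}, this gives \eqref{eq:online} with ratio one.

\emph{The offline guarantee.} Let $V_i=\{v:\{v\}\in\mathcal I_i\}$ and replace $f_i(A)$ by $f_i(A\cap V_i)$. This changes no feasible value and preserves {\bf A1}--{\bf A3}. Let $M$ be the largest value of any $f_i$ on a set of size at most one. Then $M\le\OPT$, and $f_i\le nM$ by subadditivity. If $M=0$ there is nothing to prove. Otherwise divide all utilities by $nM$, so that $0\le f_i\le1$ and $\OPT\ge1/n$.

Feed the online algorithm $N$ tasks drawn independently and uniformly from $[m]$. Pick a round $t$ uniformly, and save the state of the algorithm just after it chooses $S_t$. From this state, run the selection step separately for each of the $m$ tasks. The state is independent of the task of round $t$. Hence \eqref{eq:online} gives
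\[
\EE\sum_{i=1}^mf_i(A_i)\ge(\alpha-\varepsilon)\OPT-\frac{2mn}{\sqrt N}.
\]
For $N\ge(2mn^2/\varepsilon)^2$, the last term is at most $\varepsilon\OPT$. Rescaling $\varepsilon$ proves \eqref{eq:offline}. \qed

\subsection{Proof of Theorem~\ref{thm:cardinality}}

Use the same certificate with $b=q_k$. If $y\in P_x$, then Lemma~\ref{lem:certificate} allows us to write $z(y)=1-e^{-by'}$ with $0\le y'\le y$, so $y'\in P_x$. We show that the second rounding procedure satisfies $\EE f(A)\ge F(z)$. The rest of Section~\ref{app:general} then applies, with no restriction on $\ell$.

Let $s=\sum_vy'_v\le\min(k,\ell)$. The case $s=0$ is trivial. Otherwise, the number of accepted draws is $K\sim\mathrm{Bin}(\ell,s/\ell)$. These draws can be viewed as the first $K$ terms of a sequence $v_1,v_2,\dots$ of independent items with law $y'/s$, independent of $K$. Put
\[
E_j=\{v_1,\dots,v_j\},\qquad d_j=\EE\big(f(E_j)-f(E_{j-1})\big)_+.
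\]
The quantity $(f(E+v)-f(E))_+$ does not increase as $E$ grows. This follows from submodularity while $v\notin E$, and the quantity is zero once $v\in E$. Hence $d_1\ge d_2\ge\dots\ge0$. The set kept before the $j$-th accepted draw is contained in $E_{j-1}$, so the same property gives
\begin{equation}\label{eq:kept}
\EE f(A)\ge f(\emptyset)+\sum_{j\ge1}d_j\,\PP[\min(K,k)\ge j].
\end{equation}
Let $K'\sim\Poi(bs)$ be independent of the sequence. By Poisson splitting, $E_{K'}$ has the law of $R(z)$. Thus
\begin{equation}\label{eq:product}
F(z)\le f(\emptyset)+\sum_{j\ge1}d_j\,\PP[K'\ge j].
\end{equation}
Because $(d_j)$ is non-negative and non-increasing, it suffices to compare the partial sums of the probabilities in \eqref{eq:kept} and \eqref{eq:product}. That is, we need
\begin{equation}\label{eq:partial}
\EE\min(K,k,j)\ge\EE\min(K',j)\qquad\text{for all }j\ge1.
\end{equation}

For a concave function $\phi$ on the non-negative integers, $\phi(i)\le\phi(0)+i(\phi(1)-\phi(0))$. So replacing a Bernoulli summand by an independent Poisson variable of the same mean cannot increase the expectation of a concave function. Doing this for all $\ell$ summands of $K$ gives $\EE\min(K,k,j)\ge\EE\min(\Poi(s),k,j)$.

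For $j\le k$, inequality \eqref{eq:partial} now follows from $bs\le s$. For $j>k$, consider $s\mapsto\EE\min(\Poi(s),k)$. This function vanishes at zero and is concave, since its derivative is $\PP[\Poi(s)<k]$. At $s=k$ it equals
\[
k-\sum_{i<k}(k-i)e^{-k}\frac{k^i}{i!}=k-\frac{e^{-k}k^k}{(k-1)!}=kq_k.
\]
It is therefore at least $q_ks=\EE K'$ for $s\le k$. This proves \eqref{eq:partial}. \qed

\subsection{Proof of Theorem~\ref{thm:pairwise}}\label{app:pairwise}

Let $\rho=b/(1+b)$ and $z(y)=\min(by,\rho)$. We construct a certificate with $C=1/\rho\ge2$, and with $\|\hat G\|_\infty\le2$ when $f\le1$. Since $\rho$ is $1$-Lipschitz in $b$, the theorem then follows from Lemmas~\ref{lem:round} and~\ref{lem:loops} exactly as in Section~\ref{app:general}. Write $f=h+c$ as in {\bf A3}, with multilinear extensions $F_h$ and $F_c$.

\emph{The monotone part.} Let $\zeta=by/(1+by)$, so that $\zeta\le z$. Draw $R=R(\zeta)$ and set $\hat G^h_v=h(R+v)-h(R)$. Its mean is $G^h_v=(1-\zeta_v)\partial_vF_h(\zeta)$. Monotonicity and submodularity give
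\[
h(O)\le\EE h(R\cup O)\le F_h(\zeta)+\ip{G^h}{\one_O}.
\]
We have $y_v(1-\zeta_v)=\zeta_v/b$. Concavity along the segment from $0$ to $\zeta$ then gives
\[
\ip{G^h}{y}=b^{-1}\ip{\nabla F_h(\zeta)}{\zeta}\le b^{-1}F_h(\zeta).
\]
Since $F_h(\zeta)\le F_h(z)$, we conclude that
\begin{equation}\label{eq:monopart}
h(O)\le\rho^{-1}F_h(z)+\ip{G^h}{\one_O-y}.
\end{equation}

\emph{The pairwise part.} The function
\[
\bar c(y)=\sum_va_v(1-y_v)+\sum_{u\ne v}w_{uv}\min(y_u,1-y_v)
\]
is concave and agrees with $c$ on indicator vectors. We claim that $F_c(z)\ge\rho\,\bar c(y)$. The linear terms satisfy $1-z_v\ge1-y_v$. For a pair $u\ne v$ there are two cases. If $z_u=\rho$, then $z_u(1-z_v)\ge\rho(1-y_v)$. If $z_u=by_u$, then $z_u(1-z_v)\ge by_u(1-\rho)=\rho y_u$. This proves the claim.

Let $G^c$ be the supergradient of $\bar c$ at $y$ obtained by choosing a minimizing argument in each minimum. Then
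\begin{equation}\label{eq:pairpart}
c(O)\le\bar c(y)+\ip{G^c}{\one_O-y}\le\rho^{-1}F_c(z)+\ip{G^c}{\one_O-y}.
\end{equation}

Adding \eqref{eq:monopart} and \eqref{eq:pairpart} gives \eqref{eq:certificate} for $\hat G=\hat G^h+G^c$. If $f\le1$, then $0\le\hat G^h_v\le1$ and $-1\le-c(V-v)\le G^c_v\le c(\{v\})\le1$. Hence $\|\hat G\|_\infty\le2$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

We reduce from Label Cover (Lemma~\ref{lem:labelcover}). There are two kinds of items, called tails and heads. Selecting a head earns a fixed reward but cancels the value of the arcs that enter it. If the instance is satisfiable, a task can fill every part of the matroid with tails whose arcs enter only a few heads. It then collects both kinds of value. If the instance is far from satisfiable, a typical task can fill at most about a fraction $q$ of the parts with useful tails. Their arcs are spread evenly over the heads, so the two kinds of value exclude each other.

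\emph{Construction.} Fix an integer $D\ge2$ and set
\[
H=D^2,\quad\kappa=DH,\quad\gamma=1-\Big(1-\frac1H\Big)^{H+1},\quad
J=DH(H+1),\quad\delta=\frac1{DH^4J^2}.
\]
Take a Label Cover instance with soundness $\delta$. The \emph{tails} are the tuples
\[
(d,j,r,u,a)\in[D]\times[H]\times[H]\times U\times\Sigma.
\]
We call $d$ the block of the tail, $(d,j)$ its part, and $(d,j,r)$ its slot. The \emph{heads} form the set $\Omega$ of all maps $\omega:[D]\times\Gamma\to[H]$.

A set is independent if it contains at most one tail from each of the $\kappa$ parts. This is a partition matroid of rank $\kappa+|\Omega|$, which depends only on $D$. By taking disjoint copies of the Label Cover instance, we may assume that $|\Omega|\le\kappa|U|$. Set
\begin{equation}\label{eq:budget}
\ell=\kappa H|U|+|\Omega|\le\kappa(H+1)|U|.
\end{equation}

A random task makes the following choices, independently for each block $d$:
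\begin{itemize}
\item a uniform vertex $w_d\in W$;
\item independent uniform neighbors $u_{djr}$ of $w_d$, one for each slot of the block;
\item an independent uniform map $\varphi_d:[H]\times\Gamma\to[H]$.
\end{itemize}
There are polynomially many outcomes, and by regularity they are equally likely. We create one task for each outcome. Regularity also makes each $u_{djr}$ uniform on $U$.

A tail $(d,j,r,u,a)$ is \emph{present} if $u=u_{djr}$. Its \emph{color} is then $c=\pi_{uw_d}(a)$. It is \emph{active} if, in addition, $\varphi_d(j,c)=r$. Define
\begin{align*}
L_A(\omega)&=\frac H\kappa\,\#\{\text{active tails in $A$ whose block $d$ and color $c$ satisfy }\omega(d,c)=1\},\\
f(A)&=\EE_\omega\big[\gamma\,\one\{\omega\in A\}+L_A(\omega)\,\one\{\omega\notin A\}\big],
\end{align*}
where $\omega$ is uniform on $\Omega$. This utility satisfies {\bf A3}, with an additive $h$ on the heads and arcs from tails to heads. Each active tail contributes $1/\kappa$ to $\EE_\omega L_A$.

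\emph{Satisfiable instances.} Fix a labeling that satisfies every edge. Let $S$ contain all heads and all tails $(d,j,r,u,a)$ in which $a$ is the label of $u$. Then $|S|=\ell$.

In any task, all present tails of $S$ in block $d$ have the same color $c_d$, the label of $w_d$. So $S$ has exactly one active tail in each part. Let $A$ consist of these $\kappa$ tails and of all heads with $\omega(d,c_d)\ne1$ for every $d$. The function $L_A$ has mean one and vanishes on the selected heads. Therefore
\begin{equation}\label{eq:yes}
\frac{\OPT}{m}\ge1+\gamma\Big(1-\frac1H\Big)^D\ge1+\gamma-\frac1D.
\end{equation}

\emph{Instances of value at most $\delta$.} Fix any $S$ with $|S|\le\ell$, and put
\[
\Lambda_{djr}(u)=\{a:(d,j,r,u,a)\in S\}.
\]
Call block $d$ of a task \emph{good} if both of the following hold:
\begin{itemize}
\item $|\Lambda_{djr}(u_{djr})|\le J$ for every slot of the block;
\item present tails of $S$ in different slots of the block have different colors.
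\end{itemize}
Otherwise call it \emph{bad}. This does not depend on $\varphi_d$.

We first show that the expected fraction of bad blocks is at most $2/D$. By Markov's inequality and \eqref{eq:budget}, the probability that the first condition fails, averaged over $d$, is at most
\[
\frac{\ell}{D|U|J}\le\frac{H(H+1)}J=\frac1D.
\]
Next fix two slots of one block, with label sets $\Lambda(\cdot)$ and $\Lambda'(\cdot)$. Let $p$ be the probability that their two sampled sets have size at most $J$ and share a color. Consider the following random labeling. Each $u\in U$ takes a uniform label from $\Lambda(u)$. Each $w\in W$ picks a uniform neighbor $u'$ and a uniform $a'\in\Lambda'(u')$, and takes the label $\pi_{u'w}(a')$. Labels are arbitrary when the relevant set is empty. This labeling satisfies an expected fraction of at least $p/J^2$ of the edges, so $p\le J^2\delta$. A block has fewer than $H^4$ pairs of slots, and $H^4J^2\delta=1/D$. The claim follows by a union bound.

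We next count the parts that a task can fill. If block $d$ is good, let $Z_d$ be the number of its parts in which $S$ has an active tail. If it is bad, let $Z_d=0$. Put $Z=\sum_dZ_d$ and $n_{dj}=\sum_r|\Lambda_{djr}(u_{djr})|$.

Condition on the vertices of a good block. The present tails of $S$ in part $(d,j)$ give at most $n_{dj}$ distinct pairs $(r,c)$, and distinct pairs have distinct colors. The corresponding events $\varphi_d(j,c)=r$ are thus independent, each with probability $1/H$. So the part is counted with probability at most $1-(1-1/H)^{n_{dj}}$. By \eqref{eq:budget}, the average of $\EE n_{dj}$ over the $\kappa$ parts is at most $H+1$. Jensen's inequality gives $\EE Z/\kappa\le\gamma$. The variables $Z_d$ are independent and lie in $[0,H]$, so $\operatorname{Var}(Z/\kappa)\le1/(4D)$. Consequently,
\begin{equation}\label{eq:Z}
\EE\max(\gamma,Z/\kappa)\le\gamma+\frac1{2\sqrt D}.
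\end{equation}

Finally, fix a task and any independent set $A\subseteq S$. Let $A'$ consist of the active tails of $A$ in good blocks, so that $|A'|\le Z\le\kappa$. Each bad block contains at most $H$ tails of $A$, and contributes at most $1/D$ to $\EE_\omega L_A$. Hence
\[
f(A)\le\EE_\omega\max(\gamma,L_{A'}(\omega))+\frac{\#\{\text{bad blocks}\}}D.
\]
The tails of $A'$ lie in different slots, so their pairs $(d,c)$ are distinct. The indicators in $L_{A'}(\omega)$ are therefore independent. Thus $L_{A'}$ has mean $|A'|/\kappa\le Z/\kappa$ and variance at most $\kappa(H/\kappa)^2/H=1/D$. It follows that
\[
g(S)\le\max(\gamma,Z/\kappa)+\frac1{\sqrt D}+\frac{\#\{\text{bad blocks}\}}D.
\]
Average over the tasks, and use \eqref{eq:Z} and the bound on bad blocks. Since $S$ was arbitrary,
\begin{equation}\label{eq:no}
\frac{\OPT}m\le\gamma+\frac3{2\sqrt D}+\frac2D.
\end{equation}
As $D\to\infty$ we have $\gamma\to q$, so the ratio of the bound \eqref{eq:no} to the bound \eqref{eq:yes} tends to $q/(1+q)$. Choosing $D$ large in terms of $\varepsilon$ completes the proof. \qed

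\subsection{Collection of known results}

\begin{lemma}[\citealp{ccpv11}]\label{lem:multilinear}
The multilinear extension of a submodular function satisfies $\partial_v^2F=0$ and $\partial_u\partial_vF\le0$. Consequently $F$ is concave along non-negative directions, and $F(\xi+\xi')+F(0)\le F(\xi)+F(\xi')$ whenever $\xi,\xi'\ge0$ and $\xi+\xi'\le1$.
\end{lemma}

\begin{lemma}[\citealp{brualdi69}]\label{lem:exchange}
For any two bases $Q,B$ of a matroid there is a bijection $\pi_{Q,B}:B\to Q$, equal to the identity on $Q\cap B$, such that $Q-\pi_{Q,B}(v)+v$ is a base for every $v\in B$. It can be found by bipartite matching.
\end{lemma}

\begin{lemma}[\citealp{zinkevich03,cbl06}]\label{lem:regret}
Let $P\subseteq[0,1]^n$ be closed and convex. Let $y^1\in P$ and $y^{r+1}=\Pi_P(y^r+G^r/(2\sqrt N))$, for arbitrary vectors with $\|G^r\|_\infty\le2$. Then
\[
\sum_{r=1}^N\ip{G^r}{y-y^r}\le2n\sqrt N\qquad\text{for every }y\in P.
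\]
Exponential weights over $M$ actions with rewards in $[0,1]$ has expected regret at most $\sqrt{(N/2)\ln M}$.
\end{lemma}

\begin{lemma}[\citealp{almss98,raz98,feige98}]\label{lem:labelcover}
For every $\delta>0$ there are finite alphabets $\Sigma,\Gamma$ for which the following problem is NP-hard. The input is a bipartite graph on $U\cup W$, regular on each side, with a map $\pi_{uw}:\Sigma\to\Gamma$ on each edge. A labeling of $U$ by $\Sigma$ and of $W$ by $\Gamma$ satisfies the edge $uw$ if $\pi_{uw}$ sends the label of $u$ to that of $w$. One must distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies at most a fraction $\delta$ of them.
\end{lemma}

\begin{thebibliography}{99}\small
\bibitem[Aggarwal and Du(2026)]{aggarwal26} V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.
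\bibitem[Arora et~al.(1998)]{almss98} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 1998.
\bibitem[Balkanski et~al.(2016)]{balkanski16} E. Balkanski, B. Mirzasoleiman, A. Krause and Y. Singer. Learning sparse combinatorial representations via two-stage submodular maximization. \emph{ICML}, 2016.
\bibitem[Boros and Hammer(2002)]{boros02} E. Boros and P. Hammer. Pseudo-Boolean optimization. \emph{Discrete Appl. Math.}, 2002.
\bibitem[Brualdi(1969)]{brualdi69} R. Brualdi. Comments on bases in dependence structures. \emph{Bull. Austral. Math. Soc.}, 1969.
\bibitem[Buchbinder and Feldman(2024)]{bf24} N. Buchbinder and M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. \emph{STOC}, 2024.
\bibitem[Buchbinder et~al.(2015)]{bfns15} N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. A tight linear time $(1/2)$-approximation for unconstrained submodular maximization. \emph{SIAM J. Comput.}, 2015.
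\bibitem[Buchbinder et~al.(2026)]{bfls26} N. Buchbinder, M. Feldman, S. Liu and S. Sarkar. Semi-streaming algorithms for submodular maximization under random arrival order. arXiv:2605.14296, 2026.
\bibitem[Calinescu et~al.(2011)]{ccpv11} G. Calinescu, C. Chekuri, M. P\'al and J. Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.}, 2011.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl06} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[Chekuri et~al.(2010)]{cvz10} C. Chekuri, J. Vondr\'ak and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. \emph{FOCS}, 2010.
\bibitem[Chekuri et~al.(2014)]{cvz14} C. Chekuri, J. Vondr\'ak and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. \emph{SIAM J. Comput.}, 2014.
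\bibitem[Cunningham(1984)]{cunningham84} W. Cunningham. Testing membership in matroid polyhedra. \emph{J. Combin. Theory B}, 1984.
\bibitem[Feige(1998)]{feige98} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 1998.
\bibitem[Feldman and Kuhnle(2026)]{feldman26} M. Feldman and A. Kuhnle, 2026. Result as reported in the introduction of arXiv:2612.42921.
\bibitem[Fujii and Soma(2018)]{fujii18} K. Fujii and T. Soma. Fast greedy algorithms for dictionary selection with generalized sparsity constraints. \emph{NeurIPS}, 2018.
\bibitem[Ganz Rozenman et~al.(2026)]{ganz26} A. Ganz Rozenman, A. Kulik, R. Schwartz and M. Singh. A Poisson process for submodular maximization. arXiv:2605.03071, 2026.
\bibitem[Gr\"otschel et~al.(1988)]{gls88} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[Kulik et~al.(2026)]{kulik26} A. Kulik, T. Oliveira, R. Schwartz and M. Singh. If it is good then drop it -- a spiteful Poisson process for submodular maximization. arXiv:2608.05062, 2026.
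\bibitem[Lin and Bilmes(2010)]{lin10} H. Lin and J. Bilmes. Multi-document summarization via budgeted maximization of submodular functions. \emph{NAACL}, 2010.
\bibitem[Mitrovic et~al.(2018)]{mitrovic18} M. Mitrovic, E. Kazemi, M. Zadimoghaddam and A. Karbasi. Data summarization at scale: a two-stage submodular approach. \emph{ICML}, 2018.
\bibitem[Nikolaou et~al.(2025)]{nikolaou25} I. Nikolaou, M. Stouras, S. Ioannidis and E. Terzi. Online two-stage submodular maximization. arXiv:2510.19480, 2025.
\bibitem[Oveis Gharan and Vondr\'ak(2011)]{gharan11} S. Oveis Gharan and J. Vondr\'ak. Submodular maximization by simulated annealing. \emph{SODA}, 2011.
\bibitem[Pedramfar and Aggarwal(2024)]{pedramfar24} M. Pedramfar and V. Aggarwal. From linear to linearizable optimization. \emph{NeurIPS}, 2024.
\bibitem[Qi(2022)]{qi22} B. Qi. On maximizing sums of non-monotone submodular and linear functions. \emph{ISAAC}, 2022.
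\bibitem[Raz(1998)]{raz98} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 1998.
\bibitem[Stan et~al.(2017)]{stan17} S. Stan, M. Zadimoghaddam, A. Krause and A. Karbasi. Probabilistic submodular maximization in sub-linear time. \emph{ICML}, 2017.
\bibitem[Tang(2023)]{tang23} S. Tang. Data summarization beyond monotonicity: non-monotone two-stage submodular maximization. \emph{COCOA}, 2023.
\bibitem[Trevisan(1998)]{trevisan98} L. Trevisan. Parallel approximation algorithms by positive linear programming. \emph{Algorithmica}, 1998.
\bibitem[Zinkevich(2003)]{zinkevich03} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\end{document}
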